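# A Short Proof of the Convergence Rate for Ball-Constrained Sampling via Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract:** A strongly log-concave distribution restricted to a Euclidean ball can be sampled by the Metropolis-adjusted Langevin algorithm (MALA), with all proposals outside the ball rejected. Zhu bounded the mixing time of this chain through conductance profiles, spectral profiles, and a log-isoperimetric inequality. We give a short proof that needs none of these tools. We show that, with a fixed positive probability, one step of MALA is an exact step of a Gaussian Gibbs sampler, so that every iteration contracts relative entropy. The only geometric input is the Prékopa–Leindler inequality. The proof recovers Zhu's bound, including its doubly logarithmic dependence on the warmness of the start. It gives explicit constants, allows more step sizes, and does not require a lazy chain.

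**Keywords:** constrained sampling; entropy contraction; Langevin Monte Carlo; mixing time bound; Prékopa–Leindler inequality; proximal sampler

## 1. Introduction

Distributions with bounded support appear whenever a Bayesian model restricts its parameters or its data are truncated [1]. Langevin algorithms have been adapted to such targets by projection [2], by smoothing the constraint [3], and by mirror maps [4]. The guarantees in these works are polynomial in the inverse of the error tolerance $\varepsilon$.

A Metropolis–Hastings step makes the dependence logarithmic. Consider an $L$-smooth, $m$-strongly convex potential on a $d$-dimensional ball of radius $R$ around its minimizer. The main theorem of Zhu [5, Theorem 1] states that, for suitable parameters and a $\beta$-warm start, MALA mixes in

$$
O\left(\frac{L^{7/4}R^{3/2}d}{m}\log\frac{\log\beta}{\varepsilon}\right) \tag{1}
$$

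steps. The proof in [5] and the related analysis in [6] follow the three stages of [7]. Firstly, a tail estimate for the acceptance ratio shows that transitions from nearby points overlap. Secondly, a log-isoperimetric inequality converts this overlap into a bound on the conductance profile. Thirdly, the conductance profile controls the spectral profile, which controls the mixing time. The last two stages rest on substantial results imported from [7].

Recent spectral gap bounds for MALA also use overlap and isoperimetry [8,9]. Andrieu and Power [10] avoid conductance by transferring a Poincaré inequality through a smoothing kernel dominated by the chain, with random walk Metropolis as a main application. Their method is the closest in spirit to ours. However, a spectral gap alone gives $\log\beta$ where (1) has $\log\log\beta$.

In this paper, we compare the MALA kernel $P$ with the kernel $S$ of the proximal sampler of [11]. The bound (1) follows from two inequalities,

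$$
P\ge 2^{-9}S
\qquad\text{and}\qquad
\mathrm{KL}(\mu S\,\|\,\pi)\le \frac{\mathrm{KL}(\mu\,\|\,\pi)}{1+hm},
$$

where $\pi$ is the target and $h$ is the step size. The first is, to our knowledge, new. The second is known [12,13], and we include a short proof. We use no result of [5], and we quote only the classical facts in Appendix A.

Section 2 fixes the setting, and Section 3 describes the two chains. Section 4 states the results and credits the ideas behind them, and Section 5 concludes. The proofs are in Appendix B.

**Notation:** We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $I(\cdot)$ for an indicator. Distributions are identified with their densities. The density of $\mathcal N(0,tI_d)$ is $\gamma_t$, and $\mu_h=\mu*\gamma_h$. Relative entropy is $\mathrm{KL}(\mu\,\|\,\nu)=\int\mu\log(\mu/\nu)$, and $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$.

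## 2. Preliminaries and Problem Set-Up

### 2.1. Markov Chains and Mixing

A chain with kernel $P$ and initial distribution $\mu$ has law $\mu P^k$ after $k$ steps. For $\varepsilon\in(0,1)$, its mixing time is

$$
\tau(\varepsilon;\mu,\pi)=\min\{k\ge0:\|\mu P^k-\pi\|_{\mathrm{TV}}\le\varepsilon\}.
$$

We call $\mu$ *$\beta$-warm* if $\mu\le\beta\pi$. In that case $\mathrm{KL}(\mu\,\|\,\pi)\le\log\beta$.

### 2.2. Problem Set-Up

The target density is $\pi(x)=e^{-U(x)}I(x\in\mathcal X)$. The normalizing constant has been absorbed into $U$, which does not affect the algorithm.

**Assumption 1.** *The potential $U$ belongs to $C^2(\mathbb R^d)$, and $mI_d\preceq\nabla^2U\preceq LI_d$ with $0<m\le L$.*

**Assumption 2.** *The domain is $\mathcal X=\mathbb B(x^*,R)$, where $R>0$ and $x^*$ minimizes $U$ over $\mathbb R^d$.*

In [5], the choice $x^*=\arg\min U$ is made at the start of the proof (Appendix B.6 there) and is described as a normalization. We list it as a hypothesis because (1) cannot hold with a universal constant for arbitrary centers. Proposition 2 proves this and gives the bound that holds for any center.

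## 3. The Constrained Sampling Algorithms

### 3.1. Constrained Langevin Algorithm via Rejection

The proposal density of MALA is

$$
q(x,z)=\gamma_{2h}\{z-x+h\nabla U(x)\}
=\gamma_{2h}(z-x)\exp\Big\{-\frac12\nabla U(x)\cdot(z-x)-\frac h4|\nabla U(x)|^2\Big\}. \tag{2}
$$

Let $P$ be the kernel of the following update, which is Algorithm 2 of [5].

> **Algorithm 1** One step of constrained MALA from $x\in\mathcal X$
>
> 1. Draw $z\sim q(x,\cdot)$.
> 2. Move to $z$ with probability $\min\Big\{1,\dfrac{\pi(z)q(z,x)}{\pi(x)q(x,z)}\Big\}$, which is zero if $z\notin\mathcal X$.
> 3. Otherwise, remain at $x$.

### 3.2. The Proximal Sampler

The comparison chain [11] is used only in the analysis. From $x$, it draws $y\sim\mathcal N(x,hI_d)$ and then draws $z$ from the density $\pi(z)\gamma_h(y-z)/\pi_h(y)$. Its kernel $S$ has density

$$
s(x,z)=\pi(z)\int_{\mathbb R^d}\frac{\gamma_h(y-x)\gamma_h(y-z)}{\pi_h(y)}\,\mathrm dy. \tag{3}
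$$

This construction makes sense even when the starting point is outside $\mathcal X$. Therefore

$$
\int_{\mathcal X}s(x,z)\,\mathrm dz=1\qquad\text{for every }x\in\mathbb R^d. \tag{4}
$$

## 4. Theoretical Results

Assumptions 1 and 2 are in force unless stated otherwise.

### 4.1. Properties of the Markov Chains

**Proposition 1.** *The kernels $P$ and $S$ are reversible with respect to $\pi$. In particular, $\pi P=\pi S=\pi$.*

**Lemma 1.** *For every $h>0$ and every density $\mu$ on $\mathcal X$,*

$$
\mathrm{KL}(\mu S\,\|\,\pi)\le\frac{\mathrm{KL}(\mu\,\|\,\pi)}{1+hm}.
$$

**Remark 1.** Lemma 1 is known, even with the factor squared [12, Theorem 3]; see also [13, Theorem 1.6]. Those proofs differentiate along the heat flow and apply a log-Sobolev inequality. We instead use the Prékopa–Leindler method of Maurey [14] and Bobkov and Ledoux [15], together with the Gaussian case of Wang's log-Harnack inequality [16]. The argument is a dual form of the shifting technique of Altschuler and Chewi [17].

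The next lemma is the main step.

**Lemma 2.** *Suppose that*

$$
0<h\le\min\Big\{\frac1{16Ld},\ \frac1{4L^{3/2}R},\ \frac{R^2}{400d^2}\Big\}. \tag{5}
$$

*Then $s(x,z)\le2^9q(x,z)$ for all $x,z\in\mathcal X$.*

**Remark 2.** The MALA proposal is what results from linearizing $U$ in the unconstrained Gaussian Gibbs update, as observed by Titsias and Papaspiliopoulos [18]. Lemma 2 turns this relation into a uniform inequality that holds up to the boundary. No estimate of the acceptance ratio is then needed, because off the diagonal the Metropolis–Hastings kernel is the largest reversible kernel below its proposal. This view of the Metropolis rule comes from [19], and a related projection property was applied to MALA in [20].

### 4.2. Mixing Time Bounds

**Theorem 1.** *If $h$ satisfies (5), then every density $\mu$ on $\mathcal X$ satisfies*

$$
\mathrm{KL}(\mu P\,\|\,\pi)\le\Big(1-\frac{hm}{2^{10}}\Big)\mathrm{KL}(\mu\,\|\,\pi). \tag{6}
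$$

*If $\mu$ is $\beta$-warm, then for all $k\ge0$,*

$$
\|\mu P^k-\pi\|_{\mathrm{TV}}^2\le\frac{\log\beta}{2}\exp\Big(-\frac{khm}{2^{10}}\Big). \tag{7}
$$

*In particular, for $\beta\ge e$ and $\varepsilon\in(0,1)$,*

$$
\tau(\varepsilon;\mu,\pi)\le\frac{2^{11}}{hm}\log\frac{\log\beta}{\varepsilon}. \tag{8}
$$

**Remark 3.** The proof writes $P$ as a mixture of $S$ and a remainder. Such splittings are standard; see, for example, [10]. Entropy contraction was transferred from a coordinate Gibbs sampler to Metropolis-within-Gibbs schemes in [21].

Zhu's theorem is a special case.

**Corollary 1** (Theorem 1 of [5]). *Suppose that $L^{3/8}R^{3/4}\ge16/\sqrt d+8$ and $L^{-15/8}m^2R^{1/4}\ge12d$. Let $u\in(1/2,1)$, let $\tilde c=\{1+(L^{-7/2}R^{-3}d^{-2}-L^{-11/4}R^{-3/2}d^{-1})m^2\}^{1/2}$, and let*

$$
\frac1{L^{7/4}R^{3/2}d}\le h\le\min\left[\frac{R^2(1-\tilde c)^2}{4\{\log^{1/2}(16/u)+\sqrt d\}^2},\ \frac{\sqrt u}{4\sqrt3L^{3/2}R},\ \frac{u}{128L\{\log^{1/2}(16/u)+\sqrt d\}^2}\right].
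$$

*Then, for every $\beta$-warm $\mu$ with $\beta\ge e$ and every $\varepsilon\in(0,1)$,*

$$
\tau(\varepsilon;\mu,\pi)\le2^{11}\,\frac{L^{7/4}R^{3/2}d}{m}\log\frac{\log\beta}{\varepsilon}.
$$

**Remark 4.** The convention $\beta\ge e$ keeps the logarithm positive, and (7) covers all $\beta\ge1$. The proof in [5] treats the $1/2$-lazy chain and, in its last step, assumes $\beta>8$ and $h\le32u^{-2}\{m\log(\beta/4)\}^{-1}$. We need none of these restrictions. Our proof also covers the lazy chain, with $2^{10}$ and $2^{11}$ doubled, since that chain dominates $2^{-10}S$. Table 1 compares the arguments.

**Table 1.** Ingredients of the two proofs of (1).

| Task | Proof in [5] | This paper |
|---|---|---|
| One-step estimate | Acceptance ratio, $\chi^2$ tail bound, overlap of transitions | Jensen's and Markov's inequalities |
| Geometry of the target | Log-isoperimetric inequality from [7] | Prékopa–Leindler inequality |
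| Passage to mixing | Conductance profile, spectral profile, integral bound adapted from [7] | Convexity of relative entropy, data processing, Pinsker's inequality |

Finally, we describe the role of the center. This result is not used above.

**Proposition 2.** *Let Assumption 1 hold, and let $\mathcal X=\mathbb B(x^*,R)$ with $x^*\in\mathbb R^d$ arbitrary.*

*(a) Theorem 1 and Corollary 1 remain true with $2^{10}$ and $2^{11}$ replaced by constants depending only on $h|\nabla U(x^*)|^2$.*

*(b) Under the numerical hypotheses of Corollary 1 alone, there is no general bound on the mixing time in terms of $L,m,R,d,h,\beta,\varepsilon$.*

## 5. Discussion and Conclusions

Constrained MALA contains a fixed fraction of an exact Gibbs step and inherits the entropy contraction of that step. This explains the form of (1). The initial relative entropy is at most $\log\beta$, and it decays geometrically at a rate of order $hm$.

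The shape of the domain enters the comparison through three facts: the gradient is bounded on it, a gradient step does not leave it, and a Gaussian centered in it stays inside with probability bounded below. Near the corners of a general convex body, this probability can be exponentially small in $d$, so the same argument would not give a universal constant there. We have not optimized the numerical constants.

## Appendix A. Some Classical Inequalities

Besides the inequalities of Jensen, Hölder, and Markov, we use the following facts.

**Prékopa–Leindler inequality** [22]. Let $\theta\in(0,1)$, and let $f_0,f_1,f_2\ge0$ be integrable on $\mathbb R^d$. If $f_0(\theta x+(1-\theta)x')\ge f_1(x)^\theta f_2(x')^{1-\theta}$ for all $x,x'$, then

$$
\int f_0\ge\Big(\int f_1\Big)^\theta\Big(\int f_2\Big)^{1-\theta}.
$$

Applied to sections of the log-concave function $(x,y)\mapsto\pi(x)\gamma_h(y-x)$, it shows that $\pi_h$ is log-concave.

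**Relative entropy** [23]. The map $\mu\mapsto\mathrm{KL}(\mu\,\|\,\nu)$ is convex. Every Markov kernel $N$ satisfies the data processing inequality $\mathrm{KL}(\mu N\,\|\,\nu N)\le\mathrm{KL}(\mu\,\|\,\nu)$. Pinsker's inequality states that $2\|\mu-\nu\|_{\mathrm{TV}}^2\le\mathrm{KL}(\mu\,\|\,\nu)$.

## Appendix B. Proofs

We translate coordinates so that $x^*=0$. For any density $\mu$ on $\mathcal X$, expanding the square in $\gamma_h(y-x)$ gives

$$
\Big|\log\frac{\mu_h(y)}{\gamma_h(y)}\Big|\le\frac{2R|y|+R^2}{2h}.
$$

This bound ensures that the functions $F$, $G$, and $W$ below are finite and locally bounded.

### Appendix B.1. Proof of Proposition 1

For $x,z\in\mathcal X$, the accepted moves of $P$ have density $\psi(x,z)$ given by

$$
\pi(x)\psi(x,z)=\min\{\pi(x)q(x,z),\ \pi(z)q(z,x)\}, \tag{A1}
$$

and the remaining mass stays at $x$. The right side of (A1) is symmetric in $x$ and $z$. By (3), so is $\pi(x)s(x,z)$. □

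### Appendix B.2. Proof of Lemma 1

Put $\theta=1/(1+hm)$, $f=\mu_h/\pi_h$, $F=(\log f)*\gamma_h$, and $G=f*\gamma_h$. By Fubini's theorem,

$$
\int F\mu=\mathrm{KL}(\mu_h\,\|\,\pi_h),\qquad\int G\pi=1.
$$

For any $x,z$, Jensen's inequality gives

$$
\log G(z)=\log\mathbb E_{y\sim\mathcal N(x,hI_d)}\Big\{f(y)\frac{\gamma_h(y-z)}{\gamma_h(y-x)}\Big\}\ge F(x)-\frac{|z-x|^2}{2h}.
$$

Take $x,x'\in\mathcal X$ and $z=\theta x+(1-\theta)x'$. Since $1-\theta=hm\theta$, strong convexity gives

$$
\theta U(x)+(1-\theta)U(x')-U(z)\ge\frac{m\theta(1-\theta)}2|x-x'|^2=\frac{|z-x|^2}{2h}.
$$

Adding the last two inequalities and exponentiating, we obtain

$$
G(z)\pi(z)\ge\{e^{F(x)/\theta}\pi(x)\}^\theta\,\pi(x')^{1-\theta}.
$$

This also holds if $x$ or $x'$ lies outside $\mathcal X$, since the right side is then zero. The Prékopa–Leindler inequality yields $\int e^{F/\theta}\pi\le1$. By Jensen's inequality,

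$$
\frac1\theta\mathrm{KL}(\mu_h\,\|\,\pi_h)-\mathrm{KL}(\mu\,\|\,\pi)=\int\mu\log\frac{e^{F/\theta}\pi}{\mu}\le\log\int e^{F/\theta}\pi\le0.
$$

The second draw of the proximal sampler sends $\mu_h$ to $\mu S$ and $\pi_h$ to $\pi$. The data processing inequality completes the proof. □

### Appendix B.3. Proof of Lemma 2

Let $\xi\sim\mathcal N(0,2hI_d)$. We first record the only estimate needed at the boundary.

**Lemma A1.** *If $h\le R^2/(400d^2)$ and $a\in\mathcal X$, then $\mathbb P(a+\xi\in\mathcal X)\ge1/4$.*

**Proof of Lemma A1.** Write $a=|a|v$ with $|v|=1$, and put $t=\sqrt{h/8}\le R/2$. If $v\cdot\xi\le-t$ and $|\xi|^2\le2Rt$, then

$$
|a+\xi|^2\le|a|^2+2t(R-|a|)\le R^2.
$$

The first condition has probability $\mathbb P\{\mathcal N(0,1)\le-1/4\}\ge0.4$. By Markov's inequality, the second fails with probability at most $hd/(Rt)\le\sqrt8/20<0.15$. □

**Proof of Lemma 2.** The identity $\gamma_h(y-x)\gamma_h(y-z)=\gamma_{2h}(z-x)\gamma_{h/2}\{y-(x+z)/2\}$ turns (3) into

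$$
s(x,z)=\pi(z)\gamma_{2h}(z-x)\,e^{W\left(\frac{x+z}2\right)},\qquad
W(w)=\log\int\frac{\gamma_{h/2}(v)}{\pi_h(w+v)}\,\mathrm dv. \tag{A2}
$$

Since $1/\pi_h$ is log-convex, Hölder's inequality shows that $W$ is convex. Convexity lets us deduce a pointwise bound on $W$ from the normalization (4).

Fix $x,z\in\mathcal X$, and set

$$
g=\nabla U(x),\qquad w=\frac{x+z}2,\qquad a=w-\frac h2g.
$$

Because $\nabla U(0)=0$, we have $g=Hx$, where $H=\int_0^1\nabla^2U(tx)\,\mathrm dt$ satisfies $0\preceq H\preceq LI_d$. Hence $|g|\le LR$, and $x-hg\in\mathcal X$ since $hL\le1$. The point $a$ is the midpoint of $x-hg$ and $z$, so it lies in $\mathcal X$. By Lemma A1,

$$
p:=\mathbb P(a+\xi\in\mathcal X)\ge1/4.
$$

Let $\mathbb E'$ denote expectation conditional on $a+\xi\in\mathcal X$, and put $b=\mathbb E'\xi$. Note that $\mathbb E'Y\le p^{-1}\mathbb EY$ for $Y\ge0$. In particular,

$$
e^{|b|^2/(2h)}\le\mathbb E'e^{b\cdot\xi/(2h)}\le p^{-1}e^{|b|^2/(4h)},
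\qquad\text{so}\qquad
\frac{|b|^2}{4h}\le\log\frac1p. \tag{A3}
$$

Apply (4) at the starting point $2w-a-b$, and write the integration variable as $a+\xi$. By (A2),

$$
1=p\,\mathbb E'\exp\Big\{-U(a+\xi)-\frac{|\xi+b-hg|^2-|\xi|^2}{4h}+W\Big(w+\frac{\xi-b}2\Big)\Big\}.
$$

The starting point was chosen so that the argument of $W$ has mean $w$. Jensen's inequality, applied to the exponential and then to $W$, gives

$$
W(w)\le\log\frac1p+\mathbb E'U(a+\xi)+\frac{3|b|^2}{4h}-g\cdot b+\frac h4|g|^2. \tag{A4}
$$

Next, $a+\xi$ is the midpoint of $z$ and $x+(2\xi-hg)$. By convexity of $U$ and then $L$-smoothness at $x$,

$$
\mathbb E'U(a+\xi)\le\frac{U(z)+U(x)}2+g\cdot b-\frac h2|g|^2+\frac L4\,\mathbb E'|2\xi-hg|^2. \tag{A5}
$$

The last expectation is at most $(8hd+h^2|g|^2)/p$. Insert (A3) and (A5) into (A4). The terms $g\cdot b$ cancel, leaving

$$
W(w)-U(z)\le\frac{U(x)-U(z)}2-\frac h4|g|^2+K,\qquad
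K=4\log\frac1p+\frac{8hLd+h^2L|g|^2}{4p}. \tag{A6}
$$

Convexity gives $U(x)-U(z)\le-g\cdot(z-x)$. Comparing (A2) with (2), we conclude that $s(x,z)\le e^Kq(x,z)$. Finally, $p\ge1/4$, $|g|\le LR$, and (5) give

$$
K\le8\log2+\frac12+\frac1{16}<9\log2.\qquad\square
$$

### Appendix B.4. Proof of Theorem 1

Let $c=2^{-9}$. By Proposition 1 and Lemma 2, the quantity $c\,\pi(x)s(x,z)=c\,\pi(z)s(z,x)$ is at most each term of the minimum in (A1). Thus $\psi\ge cs$, and

$$
P=cS+(1-c)N
$$

for a Markov kernel $N$. Since $P$ and $S$ preserve $\pi$, so does $N$. Convexity of relative entropy, Lemma 1, and data processing give

$$
\mathrm{KL}(\mu P\,\|\,\pi)\le c\,\mathrm{KL}(\mu S\,\|\,\pi)+(1-c)\,\mathrm{KL}(\mu N\,\|\,\pi)
\le\Big(1-\frac{c\,hm}{1+hm}\Big)\mathrm{KL}(\mu\,\|\,\pi).
$$

As $hm\le1$, this proves (6). Iterating from $\mathrm{KL}(\mu\,\|\,\pi)\le\log\beta$ and applying Pinsker's inequality proves (7). If $k$ is the integer part of the right side of (8), then the right side of (7) is at most $e^{hm/2^{10}}\varepsilon^2/(2\log\beta)\le\varepsilon^2$. This proves (8). □

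### Appendix B.5. Proof of Corollary 1

The hypotheses give $h\le1/(128Ld)$ and $h\le1/(4L^{3/2}R)$. Since $m\le L$, they also give

$$
(LR^2)^{1/8}\ge L^{-15/8}m^2R^{1/4}\ge12d.
$$

Hence $R^2/h\ge LR^2\ge(12d)^8\ge400d^2$, and (5) holds. Substitute $1/h\le L^{7/4}R^{3/2}d$ into (8). □

### Appendix B.6. Proof of Proposition 2

(a) The condition $\nabla U(0)=0$ was used only to bound $|g|$ and $p$ in (A6). Put $\eta=h|\nabla U(0)|^2$. Now $g=\nabla U(0)+Hx$, so (5) gives $h^2L|g|^2\le(1+\eta)/8$. The point $a'=a+h\nabla U(0)/2$ is the midpoint of $x-hHx$ and $z$, so it lies in $\mathcal X$. By Lemma A1 and the Cauchy–Schwarz inequality,

$$
\frac1{16}\le\mathbb P(a'+\xi\in\mathcal X)^2\le p\int\frac{\gamma_{2h}(y-a')^2}{\gamma_{2h}(y-a)}\,\mathrm dy=p\,e^{\eta/8}.
$$

Thus $K\le K_\eta$ for some $K_\eta>0$ depending only on $\eta$. The proofs of Theorem 1 and Corollary 1 apply with $c=e^{-K_\eta}$.

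(b) Take $d=L=m=1$, $u=3/4$, and $h=R^{-3/2}$. As $R\to\infty$, we have $1-\tilde c\sim h/2$, so the three upper bounds on $h$ in Corollary 1 have orders $R^{-1}$, $R^{-1}$, and $1$. We can therefore fix $R$ so large that all the numerical hypotheses hold.

Let $\mathcal X=[-R,R]$ and $U(x)=(x-M)^2/2+\text{const}$. The proposal from $x$ is $\mathcal N\{(1-h)x+hM,\,2h\}$. Its probability of landing in $\mathcal X$ is at most some $\delta_M$, uniformly in $x\in\mathcal X$, where $\delta_M\to0$ as $M\to\infty$.

Let $\mu$ be $\pi$ conditioned on a set $A$ with $\pi(A)=1/9$. Then $\mu$ is $9$-warm, and

$$
\|\mu P^k-\pi\|_{\mathrm{TV}}\ge\mu P^k(A)-\frac19\ge\frac89-k\delta_M.
$$

Hence $\tau(1/2;\mu,\pi)\to\infty$ as $M\to\infty$, while all the listed parameters stay fixed. □
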